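# Making the Gradient Small in Every Direction in Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex-concave minimax problems, the RAIN algorithm of Chen and Luo makes the gradient about as short as an average of $n$ noise vectors, whatever the condition number $\kappa$. We ask whether the gradient can be made as small as this average *in every direction*, as the Polyak–Ruppert limit theorem suggests. This would replace the trace of the noise covariance by its largest eigenvalue $\nu^2$. In the strongly-convex-strongly-concave case, we show that the replacement is possible and that its price is one factor of $\kappa$. A new algorithm, SNOW, reaches accuracy $\epsilon$ in every direction at a leading cost of $\kappa\nu^2\epsilon^{-2}$ oracle calls, up to a quasi-polylogarithmic factor. In high dimension, every algorithm needs $\Omega(\kappa\nu^2\epsilon^{-2})$ calls, even under Gaussian noise. In the general convex-concave case, we prove that no dimension-free bound exists.

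## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),$$

where $f$ is $L$-smooth and its gradient operator $F=(\nabla_xf,-\nabla_yf)$ is observed through a stochastic first-order oracle (SFO). Suppose for the moment that the noise has covariance $\Sigma$. The average $\bar\xi$ of $n$ noise vectors then satisfies $\mathbb E\,\bar\xi\bar\xi^\top=\Sigma/n$. Two lines of work compare the output gradient with this benchmark.

The first is asymptotic. For a fixed problem that is sufficiently regular at its solution, averaged stochastic approximation satisfies $\sqrt n\,F(\bar z_n)\Rightarrow\mathcal N(0,\Sigma)$ (Polyak and Juditsky, 1992). This matches the whole matrix, but says nothing uniformly over a class of problems. Li et al. (2022) give a finite-sample counterpart for an oracle that evaluates each sample twice. Jiang and Pananjady (2026) show that plain averaging can fall short at finite sample sizes.

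The second is uniform over smooth problems. The Recursive Anchored Iteration (RAIN) of Chen and Luo (2024) obtains $\mathbb E\|F\|^2\le\epsilon^2$ with $\tilde O(\sigma^2\epsilon^{-2}+\kappa)$ calls, where $\sigma^2=\operatorname{tr}\Sigma$. It extends the recursive regularization of Allen-Zhu (2018) and nearly matches a lower bound that goes back to Foster et al. (2019). Lee and Kim (2026) record this second-moment form and give a single-loop method. Yoon and Loizou (2026) save a logarithm under samplewise assumptions. These statistical terms are free of $\kappa$ up to logarithms, but they match only the trace of the benchmark. As far as these guarantees go, the entire error could point in one direction.

We ask whether the two guarantees can be combined. That is, we seek an output $\hat z$ with

$$\mathbb E\big[F(\hat z)F(\hat z)^\top\big]\preceq\epsilon^2I, \tag{1}$$

at a cost governed by $\nu^2=\|\Sigma\|$ in place of $\sigma^2$. For isotropic noise in dimension $d$, the two differ by a factor of $d$. Condition (1) controls every linear functional of the gradient, including those that depend on the unknown problem. To our knowledge, its oracle complexity has not been studied.

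The two guarantees cannot be combined for free. In the strongly-convex-strongly-concave case, the optimal dimension-free statistical term is $\kappa\nu^2\epsilon^{-2}$, up to a quasi-polylogarithmic factor. We attain it with the Stationary Nested anchOred Walk (SNOW). The lower bound holds for every randomized algorithm, in a dimension that does not grow as $\epsilon\to0$. Hence no burn-in period makes the Polyak–Ruppert covariance attainable uniformly. Without strong convexity-concavity, a polynomial dependence on $d$ is unavoidable. Table 1 collects the results.

**Table 1.** SFO complexity of (1). SCSC means strongly-convex-strongly-concave, CC means convex-concave, and $D$ bounds the initial distance. The depth $S\ge1$ is any fixed integer. A star marks bounds under Assumptions 2.3 and 2.4; Theorem 5.1 weakens these assumptions for small $\epsilon$.

| Setting | Algorithm | Complexity | Reference |
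|---|---|---|---|
| SCSC | RAIN | $\tilde O(\sigma^2\epsilon^{-2}+\kappa)$ | Chen and Luo (2024) |
| SCSC | Gradient descent ascent* | $\tilde O(\kappa^2\nu^2\epsilon^{-2}+\kappa^2)$ | known arguments; see Section 3 |
| SCSC | SNOW* | $\tilde O(\kappa^{1+1/(2^S-1)}\nu^2\epsilon^{-2}+\kappa^2)$ | Theorem 4.1 |
| SCSC | Lower bound | $\Omega(\min\{\kappa,d^{1/5}\}\,\nu^2\epsilon^{-2})$ | Theorem 6.1 |
| CC | RAIN | $\tilde O(\sigma^2\epsilon^{-2}+LD\epsilon^{-1})$ | Chen and Luo (2024) |
| CC | Lower bound | $\Omega(d^{1/5}\nu^2\epsilon^{-2})$ | Corollary 6.2 |

## 2. Notation and Preliminaries

We write $z=(x,y)$ and $d=d_x+d_y$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 2.1 (objective).** The function $f$ is $L$-smooth and $\lambda$-strongly-convex-$\lambda$-strongly-concave. Equivalently, $F$ is $L$-Lipschitz and $\langle F(z)-F(z'),z-z'\rangle\ge\lambda\|z-z'\|^2$. We put $\kappa=L/\lambda$. The zero $z^*$ of $F$ and the possibly random initial point $z_0$ satisfy $\|z_0-z^*\|_{L^2}\le D$.

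**Assumption 2.2 (oracle).** A call at $z$ draws a fresh independent $\xi$ and returns $F(z;\xi)$, where $\mathbb EF(z;\xi)=F(z)$ and $\mathbb E\|F(z;\xi)-F(z)\|^2\le\sigma^2$.

Sections 3 and 4 use two further properties of the oracle.

**Assumption 2.3 (average smoothness).** For all $z,z'$, we have $\|F(z;\xi)-F(z';\xi)\|_{L^2}\le L\|z-z'\|$.

**Assumption 2.4 (concentration).** For all $z$ and all 1-Lipschitz $\phi:\mathbb R^d\to\mathbb R$, we have $\operatorname{Var}\phi(F(z;\xi))\le\nu^2$.

Assumption 2.3 also appears in Cai et al. (2022). Here it enters only the analysis, since no sample is evaluated twice. Additive $\mathcal N(0,\Sigma)$ noise satisfies both assumptions with $\nu^2=\|\Sigma\|$, by the Gaussian Poincaré inequality.

**Definition 2.1.** A random point $\hat z$ is *directionally $\epsilon$-stationary* if it satisfies (1), that is, if $\mathbb E\langle u,F(\hat z)\rangle^2\le\epsilon^2$ for every deterministic unit vector $u$.

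## 3. The Stationary Nested Anchored Walk

When a noisy method solves an anchored subproblem, the nonlinearity of $F$ turns the noise into a bias. The size of this bias is governed by $\sigma$, and it may point in a single direction. SNOW runs each subproblem to stationarity and lets the next level solve the resulting *biased* problem. The bias is thereby accounted for exactly, and only fluctuations remain.

Fix a depth $S\ge1$, a stepsize $\eta\le\lambda/L^2$, and weights

$$\lambda_0=1/\eta\ge\lambda_1\ge\dots\ge\lambda_{S-1}\ge\lambda,\qquad\lambda_S=0,\qquad\alpha_s=\frac{\lambda_s}{\lambda_{s-1}+\lambda_s}.$$

> **Algorithm 1: Walk$(s,c)$**
> 1. If $s=0$, return $c-\eta F(c;\xi)$.
> 2. Set $z\leftarrow c$.
> 3. Repeat $N_s$ times: $z\leftarrow(1-\alpha_s)\,\mathrm{Walk}(s-1,z)+\alpha_sc$.
> 4. Return $z$.

> **Algorithm 2: SNOW$(z_0)$**
> 1. Set $z\leftarrow z_0$.
> 2. For $s=S,S-1,\dots,1$: $z\leftarrow\mathrm{Walk}(s,z)$.
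> 3. Return $z$.

We first study walks of infinite length. Let $T_0(c)=c-\eta F(c;\xi)$, and define the relaxation times

$$\tau_s=2\lambda_{s-1}/\lambda_s\quad(1\le s<S),\qquad\tau_S=(S+2)\lambda_{S-1}/\lambda.$$

**Lemma 3.1 (stationary walks).** *Under Assumptions 2.1–2.3, there are square-integrable random maps $T_1,\dots,T_S$ with the following properties.*

1. *The step $z\mapsto(1-\alpha_s)T_{s-1}(z)+\alpha_sc$ is a $q_s$-contraction in $L^2$, where $q_s\le1-\alpha_s$ and $1/(1-q_s)\le\tau_s$.*
2. *The law of $T_s(c)$ is stationary for this step.*
3. *$\|T_s(c)-T_s(c')\|_{L^2}\le\|c-c'\|$.*

Define $F_s(c)=\lambda_s(c-\mathbb ET_s(c))$. Without noise, $F_s$ is the gradient operator of an iterated saddle envelope. With noise it is a different operator, but it obeys an exact identity.

**Lemma 3.2 (martingale anchoring lemma).** *We have $F_0=F$ and $F_S=0$, and each $F_s$ is $2\lambda_s$-Lipschitz. Moreover,*

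$$\mathbb E\,F_{s-1}(T_s(c))=F_s(c)\qquad(1\le s\le S).$$

Consider the idealized run $c_S=z_0$, $c_{s-1}=T_s(c_s)$. By the lemma, the sequence $F_S(c_S),\dots,F_0(c_0)$ is a martingale that starts at $0$ and ends at the output gradient.

**Connection to Related Work.**

- RAIN and its analysis also pass from weak anchors to strong ones, but they bound the stage errors by the triangle inequality. The extension RAIN$^{++}$ estimates the true saddle envelope (Grimmer et al., 2023) by multilevel Monte Carlo (Asi et al., 2021). SNOW works with the noisy envelope itself.
- Estimating a smoothed gradient by an anchored inner chain is the idea of Entropy-SGD (Chaudhari et al., 2017). Nested inner loops appear in Multilayer Lookahead (Pushkin and Barba, 2021).
- Contracting chains are known to inherit concentration from their noise (Djellout et al., 2004; Ollivier, 2009). Merad and Gaïffas (2023) develop this for SGD and note that its stationary gradient has mean zero. The case $S=1$ is essentially their argument, and it gives the second row of Table 1.

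## 4. Complexity Analysis for SNOW

The martingale increments are controlled by the next lemma.

**Lemma 4.1 (concentration).** *Under Assumptions 2.1–2.4, we have $\operatorname{Var}\phi(T_s(c))\le V_s$ for all $c$ and all 1-Lipschitz $\phi$, where*

$$V_s=2^{-s}\eta\nu^2/\lambda_s\quad(s<S),\qquad V_S=3\eta\nu^2/\lambda.$$

An intermediate level $s$ therefore contributes a directional variance of order $\eta\nu^2\lambda_{s-1}^2/\lambda_s$. To equalize these contributions we let the weights fall doubly exponentially. As a result, $O(\log\log\kappa)$ levels suffice.

The next lemma compares finite and infinite walks. Put

$$B^2=D^2+\eta\sigma^2/\lambda,\qquad P=\prod_{s=1}^S\tau_s=\frac{2^{S-1}(S+2)}{\eta\lambda}.$$

**Lemma 4.2 (finite walks).** *Suppose Assumptions 2.1–2.3 hold and $N_s=\lceil\Lambda\tau_s\rceil$. The output $\hat z$ of SNOW can be coupled with $c_0$ so that $\|\hat z-c_0\|_{L^2}\le2S^2BPe^{-\Lambda}$.*

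**Theorem 4.1 (SNOW, SCSC).** *Suppose Assumptions 2.1–2.4 hold. Let $r=\kappa^{1/(2^S-1)}$, and run SNOW with*

$$\eta=\min\Big\{\frac\lambda{L^2},\frac{\epsilon^2}{64Lr\nu^2}\Big\},\qquad\lambda_s=Lr^{1-2^s}\ \ (1\le s<S),$$

$$N_s=\lceil\Lambda\tau_s\rceil,\qquad\Lambda=\ln\Big(e+\frac{4S^2LBP}\epsilon\Big).$$

*The output is directionally $\epsilon$-stationary, and the number of SFO calls is at most*

$$(8\Lambda)^S\max\Big\{\frac{64\,\kappa r\nu^2}{\epsilon^2},\ \kappa^2\Big\},\qquad\text{where}\quad\Lambda=O\Big(S+\log\Big(\kappa+\frac{LD+\sigma+\nu}{\epsilon}\Big)\Big).$$

For $\kappa\ge2$, the choice $S=\lceil\log_2(1+\log_2\kappa)\rceil$ gives $r\le2$. The cost is then

$$\Lambda^{O(\log\log(4\kappa))}\big(\kappa\nu^2\epsilon^{-2}+\kappa^2\big).$$

The total variance $\sigma^2$, and with it the dimension, enters only through $\Lambda$.

Under Gaussian noise, the same run controls all seminorms at once.

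**Corollary 4.1.** *Suppose the noise is additive $\mathcal N(0,\Sigma)$ with $\Sigma\preceq\nu^2I$. There is a universal constant $C$ such that the output in Theorem 4.1 satisfies*

$$\mathbb E\,\mathsf N(F(\hat z))\le C\epsilon\,\mathbb E\,\mathsf N(g),\qquad g\sim\mathcal N(0,I),$$

*for every seminorm $\mathsf N$. The seminorm may depend on $f$, and the algorithm need not know it.*

## 5. Extension to General Noise

Assumptions 2.3 and 2.4 give an explicit bound at every accuracy. For the leading term as $\epsilon\to0$, continuity of the noise at the solution is enough. Let $\mathcal L(z)$ be the law of $F(z;\xi)-F(z)$, and let $\mathcal W_2$ be the quadratic Wasserstein distance.

**Theorem 5.1 (SNOW, general noise).** *Suppose Assumptions 2.1 and 2.2 hold, together with the following conditions:*

- *$\mathcal W_2(\mathcal L(z),\mathcal L(z^*))\le\omega(\|z-z^*\|)$ for a nondecreasing $\omega$ with $\omega(0+)=0$.*
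- *The covariance of $\mathcal L(z^*)$ is at most $\nu^2I$, where $0<\nu\le\sigma$.*

*Then there is $\epsilon_0>0$, depending only on $L,\lambda,D,\sigma,\nu,S,\omega$ and $\mathcal L(z^*)$, such that the following holds for $\epsilon\le\epsilon_0$. A warm-started minibatch version of SNOW finds a directionally $2\epsilon$-stationary point with*

$$O\big((8\Lambda)^S\,\kappa r\nu^2\epsilon^{-2}\big)$$

*SFO calls, where $r=\kappa^{1/(2^S-1)}$ and $\Lambda=O(S+\log(\kappa\sigma^2/\nu^2))$.*

The overhead no longer depends on $\epsilon$, and $\epsilon_0$ is uniform over the objective $f$.

## 6. The Lower Complexity Bounds

In this section the oracle returns $F(z)+\xi$ with a fresh $\xi\sim\mathcal N(0,\nu^2I)$, and $d_x=d_y=d/2$. This oracle satisfies all the assumptions above. Algorithms may be adaptive and randomized, may query anywhere, and make at most a prescribed number of calls.

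**Theorem 6.1.** *There is a universal constant $C$ such that the following holds whenever $\kappa\ge C$, $d\ge C$ and $0<\epsilon\le LD/C$. Any algorithm whose output is directionally $\epsilon$-stationary for every $f$ satisfying Assumption 2.1 needs at least*

$$C^{-1}\min\{\kappa,d^{1/5}\}\,\frac{\nu^2}{\epsilon^2}$$

*SFO calls.*

The hard function hides a chain of $K=\Theta(\min\{\kappa,d^{1/5}\})$ random directions. A valid output must reach the end of the chain. The signal that reveals the next direction is bounded, so each link costs $\Omega(\nu^2/\epsilon^2)$ calls. The chain is switched off near the solution and is switched on by the estimation error of a separate block of variables. This is how the initial distance can be as small as $O(\epsilon/L)$.

Randomly rotated chains and soft projections come from Woodworth and Srebro (2016) and Carmon et al. (2020). Arjevani et al. (2023) use noise to slow progress along a chain. Our recursion for the growth of information is in the spirit of Simchowitz et al. (2018).

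Theorems 5.1 and 6.1 together determine the statistical term.

**Corollary 6.1.** *Let $\kappa\ge C$, and let $d$ be the smallest even integer that is at least $\kappa^5$. Let $n^*(\epsilon)$ be the minimax number of calls for (1) under Assumption 2.1. Then*

$$\frac\kappa C\le\liminf_{\epsilon\to0}\frac{\epsilon^2n^*(\epsilon)}{\nu^2}\le\limsup_{\epsilon\to0}\frac{\epsilon^2n^*(\epsilon)}{\nu^2}\le\kappa\,e^{O((\log\log\kappa)^2)}.$$

For the Euclidean norm, Chen and Luo reduce the convex-concave case to the strongly monotone case with $\kappa\approx LD/\epsilon$. Letting $\lambda\to0$ in Theorem 6.1 shows that no such reduction exists for (1).

**Corollary 6.2.** *On $L$-smooth convex-concave functions, directional $\epsilon$-stationarity requires $\Omega(d^{1/5}\nu^2\epsilon^{-2})$ calls, even when $LD=C\epsilon$. In particular, no bound in terms of $L,D,\nu,\epsilon$ alone is possible.*

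**Remark 6.1.** Fresh samples are essential. If an additive noise sample could be queried twice, differences would cancel it. An average $\bar\xi$ of $\lceil\nu^2/\epsilon^2\rceil$ samples would then give exact access to $F+\bar\xi$, whose zero satisfies (1). Theorem 6.1 thus separates the statistical terms of the two oracle models by a factor of $\kappa$. For the Euclidean norm, RAIN shows that this gap is at most polylogarithmic.

## 7. Conclusion

The statistical cost of making the gradient short hardly depends on conditioning. The dimension-free cost of making it small in every direction is linear in the condition number, and SNOW attains this cost up to a quasi-polylogarithmic factor.

Three gaps remain. We do not remove that factor. The additive $\kappa^2$ in Theorem 4.1 is of lower order only when $\epsilon\lesssim\nu/\sqrt\kappa$. Finally, for very large $\kappa$ we locate the dependence on dimension only between $d^{1/5}$ and $d$.

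## Appendix A. The Proofs in Section 3

### A.1 The Proof of Lemma 3.1

Define $\mu_0=\lambda/2$ and $1/\mu_s=1/\mu_{s-1}+1/\lambda_{s-1}$, so that $1/\mu_s\le(s+2)/\lambda$. We show by induction that

$$\|T_s(c)-T_s(c')\|_{L^2}\le\theta_s\|c-c'\|,\qquad\theta_s=\frac{\lambda_s}{\lambda_s+\mu_s}.$$

For $s=0$, strong monotonicity and average smoothness bound the squared Lipschitz constant by

$$1-2\eta\lambda+\eta^2L^2\le1-\eta\lambda\le(1+\eta\lambda/2)^{-2}=\theta_0^2.$$

For $s\ge1$, take independent copies $T^{(i)}_{s-1}$ of $T_{s-1}$ and put $\Phi_i(z)=(1-\alpha_s)T^{(i)}_{s-1}(z)+\alpha_sc$. These maps are $q_s$-contractions in $L^2$ with $q_s=(1-\alpha_s)\theta_{s-1}$. Since $1-\theta_{s-1}=\mu_s/\lambda_{s-1}$, we have

$$1-q_s=\frac{\lambda_s+\mu_s}{\lambda_{s-1}+\lambda_s}\ge\frac1{\tau_s}.$$

We use backward iteration (Diaconis and Freedman, 1999). The variables $Z_n=\Phi_1\circ\dots\circ\Phi_n(c)$ satisfy $\|Z_{n+1}-Z_n\|_{L^2}\le q_s^n\|\Phi_1(c)-c\|_{L^2}$. They therefore converge almost surely and in $L^2$, and we call the limit $T_s(c)$.

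We have $T_s(c)=\Phi_1(T_s'(c))$ almost surely, where $T'_s$ is built from the copies $2,3,\dots$ and is independent of $\Phi_1$. This proves stationarity. Using the same copies for two anchors gives

$$\|T_s(c)-T_s(c')\|_{L^2}\le q_s\|T_s(c)-T_s(c')\|_{L^2}+\alpha_s\|c-c'\|.$$

The identity $\alpha_s/(1-q_s)=\theta_s$ completes the induction. ∎

### A.2 The Proof of Lemma 3.2

Unbiasedness gives $F_0=F$, and $\lambda_S=0$ gives $F_S=0$. The map $c\mapsto\mathbb ET_s(c)$ is nonexpansive, so $F_s$ is $2\lambda_s$-Lipschitz.

Let $Z=T_s(c)$. Taking means in the stationarity relation gives

$$\mathbb EZ=(1-\alpha_s)\big(\mathbb EZ-\mathbb EF_{s-1}(Z)/\lambda_{s-1}\big)+\alpha_sc.$$

Since $\lambda_{s-1}\alpha_s/(1-\alpha_s)=\lambda_s$, this rearranges to $\mathbb EF_{s-1}(Z)=\lambda_s(c-\mathbb EZ)$. ∎

## Appendix B. The Proofs in Section 4

### B.1 The Proof of Lemma 4.1

The case $s=0$ is Assumption 2.4. For $s\ge1$, let $Y_0=c$ and $Y_t=\Phi_t(Y_{t-1})$. Let $v_t$ be the supremum of $\operatorname{Var}\phi(Y_t)$ over 1-Lipschitz $\phi$.

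The function $z\mapsto\mathbb E\phi(\Phi_t(z))$ is $q_s$-Lipschitz. For fixed $z$, the variance of $\phi(\Phi_t(z))$ is at most $(1-\alpha_s)^2V_{s-1}$. The law of total variance gives

$$v_t\le q_s^2v_{t-1}+(1-\alpha_s)^2V_{s-1},\qquad v_0=0.$$

Now $Y_t$ has the law of $Z_t$, and $Z_t\to T_s(c)$ in $L^2$. Hence

$$\operatorname{Var}\phi(T_s(c))\le\frac{(1-\alpha_s)^2}{1-q_s^2}V_{s-1}.$$

For $s<S$, the inequality $q_s\le1-\alpha_s$ bounds the fraction by $(1-\alpha_s)/(2\alpha_s)=\lambda_{s-1}/(2\lambda_s)$. For $s=S$, the fraction is at most $\tau_S$, and $\tau_SV_{S-1}=(S+2)2^{1-S}\eta\nu^2/\lambda\le V_S$. ∎

### B.2 The Proof of Lemma 4.2

Let $\mathcal B$ be the set of random vectors $Z$ with $\|Z-z^*\|_{L^2}\le B$. Assumptions 2.1 and 2.2 give

$$\mathbb E\|T_0(z)-z^*\|^2\le(1-\eta\lambda)\|z-z^*\|^2+\eta^2\sigma^2. \tag{2}$$

Thus $\mathcal B$ is preserved by a step $T_0$ with a fresh sample. It is also preserved by convex combinations and, by Fatou's lemma, by almost sure limits. All finite and infinite walks started in $\mathcal B$ therefore stay in $\mathcal B$.

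Realize Walk$(s,c)$ on the same probability space as $T_s(c)$, by setting

$$\hat T_0=T_0,\qquad\hat T_s(c)=\hat\Phi_1\circ\dots\circ\hat\Phi_{N_s}(c),\qquad\hat\Phi_i(z)=(1-\alpha_s)\hat T^{(i)}_{s-1}(z)+\alpha_sc.$$

Let $\delta_s$ be the supremum of $\|\hat T_s(Z)-T_s(Z)\|_{L^2}$ over $Z\in\mathcal B$ independent of these maps.

We can write $T_s(Z)=\Phi_1\circ\dots\circ\Phi_{N_s}(Y)$, where $Y\in\mathcal B$ depends only on $Z$ and the copies with index above $N_s$. The two compositions start at $L^2$ distance at most $2B$. Each step multiplies this distance by at most $q_s$ and adds at most $\delta_{s-1}$. Therefore

$$\delta_s\le2Be^{-\Lambda}+\tau_s\delta_{s-1},\qquad\delta_0=0,$$

which gives $\delta_s\le2SBPe^{-\Lambda}$. Each $T_s$ is nonexpansive in $L^2$, so the errors of the $S$ calls in Algorithm 2 add. ∎

### B.3 The Proof of Theorem 4.1

Put $\beta_s=Lr^{1-2^s}$ for $0\le s\le S$. Then $\beta_0=L$, $\beta_S=\lambda$ and $\beta_{s-1}^2=Lr\beta_s$. For $1\le s\le S$, the operator $F_{s-1}$ is $2\beta_{s-1}$-Lipschitz; for $s=1$ this follows from $F_0=F$.

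Fix a unit vector $u$. By Lemma 3.2, $\langle u,F(c_0)\rangle$ is the end point of a martingale started at zero. By Lemma 4.1, the increment at level $s$ has conditional variance at most $4\beta_{s-1}^2V_s$. Hence

$$\mathbb E\langle u,F(c_0)\rangle^2\le4Lr\eta\nu^2\Big(\sum_{s=1}^{S-1}2^{-s}+3\Big)\le16Lr\eta\nu^2\le\frac{\epsilon^2}4.$$

Lemma 4.2 gives $\|F(\hat z)-F(c_0)\|_{L^2}\le\epsilon/2$. The triangle inequality now proves (1).

Since $N_s\le2\Lambda\tau_s$ and $S(S+2)\le2^{S+1}$, the number of calls is at most

$$S(2\Lambda)^SP\le\frac{(8\Lambda)^S}{\eta\lambda}.$$

Substituting $\eta$ gives the stated count. The estimate of $\Lambda$ follows from $LB\le LD+\sigma$. ∎

### B.4 The Proof of Corollary 4.1

Let $\mathsf v(X)$ be the least $v$ such that $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2v/2}$ for all real $t$. Gaussian concentration gives Assumption 2.4 with $\mathsf v$ in place of the variance. Conditioning gives

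$$\mathsf v(X)\le\mathsf v(\mathbb E[X\mid\mathcal G])+\operatorname{ess\,sup}\mathsf v(X\mid\mathcal G).$$

By Fatou's lemma, bounds on $\mathsf v$ pass to $L^2$ limits. The arguments of B.1 and B.3 therefore apply to $\mathsf v$. They show that $\mathbb Ee^{\langle u,F(c_0)\rangle}\le e^{\epsilon^2\|u\|^2/8}$ for all $u$.

Write $\mathsf N(v)=\sup_{t\in\mathcal T}\langle t,v\rangle$ for a bounded symmetric set $\mathcal T$. Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) states that $\mathbb E\,\mathsf N(X)\le C\,\mathbb E\,\mathsf N(g)$ whenever $\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|^2/2}$ for all $u$. Apply it to $X=2F(c_0)/\epsilon$.

The remainder $F(\hat z)-F(c_0)$ contributes at most $\frac\epsilon2\sup_{t\in\mathcal T}\|t\|\le\epsilon\,\mathbb E\,\mathsf N(g)$. ∎

## Appendix C. The Proof of Theorem 5.1

Use minibatches of size $b=\lceil256r\nu^2/(\kappa\epsilon^2)\rceil$.

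**Warm start.** Epoch-SEG (Chen and Luo, 2024, Lemma 4.2) reaches $\|z-z^*\|_{L^2}\le\delta$ with $O(\kappa\log(2+D/\delta)+\sigma^2/(\lambda\delta)^2)$ calls. Take $\delta^2=\sigma^2/(bL^2)$. For small $\epsilon$, this costs $O(\kappa^2b)$ calls.

**A reference run.** Consider the oracle $F(z)+\bar\zeta$, where $\bar\zeta$ is the average of $b$ independent draws from $\mathcal L(z^*)$. It satisfies Assumption 2.3 and has total variance at most $\sigma^2/b$.

The central limit theorem, together with convergence of second moments, shows that $\sqrt b\,\bar\zeta$ converges to its Gaussian limit in $\mathcal W_2$. For large $b$ the distance is at most $\nu$. The standard deviation of any 1-Lipschitz function of $\sqrt b\,\bar\zeta$ is then at most $2\nu$. Hence Assumption 2.4 holds with $4\nu^2/b$ in place of $\nu^2$.

Apply Theorem 4.1 to this oracle from the warm start. The choice of $b$ gives $\eta=\lambda/L^2$ and $B^2=2\sigma^2/(bL^2)$, and therefore $\Lambda=O(S+\log(\kappa\sigma^2/\nu^2))$. The reference output is directionally $\epsilon$-stationary after at most $(8\Lambda)^S\kappa^2$ minibatches.

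**The actual run.** Run SNOW with the true oracle, the same parameters and the same warm start. By (2), with $\sigma^2/b$ in place of $\sigma^2$, every iterate $Z$ satisfies $\|Z-z^*\|_{L^2}\le B$.

Couple each noise vector optimally with the corresponding draw from $\mathcal L(z^*)$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). By Markov's inequality, each coupled pair has mean squared distance at most

$$\Delta^2=\inf_{t>0}\big\{\omega(t)^2+4\sigma^2B^2/t^2\big\},$$

and $\Delta\to0$ as $\epsilon\to0$.

Let $E$ be the difference between corresponding iterates of the two runs. A gradient step replaces $\mathbb E\|E\|^2$ by at most $(1-\eta\lambda)\mathbb E\|E\|^2+\eta^2\Delta^2/b$. All other operations are convex combinations. The bound $\mathbb E\|E\|^2\le\Delta^2/(bL^2)$ therefore holds throughout.

The two output gradients differ in $L^2$ by at most $\Delta/\sqrt b\le\epsilon\Delta\sqrt\kappa/(16\nu)$. This is at most $\epsilon$ when $\epsilon$ is small. Finally, $\kappa^2b=O(\kappa r\nu^2\epsilon^{-2})$ for small $\epsilon$. ∎

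## Appendix D. The Proofs in Section 6

### D.1 The Hard Function

The minimizing player controls $x\in\mathbb R^m$, and the maximizing player controls $(y,w)\in\mathbb R^m\times\mathbb R^m$. In this appendix $z=(x,y)$, and the gradient operator has blocks $F=(F_z,F_w)$. The initial point is the origin.

**Parameters.** Let $C_0\ge1$ be the universal integer fixed below, and let $C_1=19200C_0$. For an integer $K\ge2$, set

$$\mu=\frac1{5K},\qquad\gamma=240\epsilon\sqrt K,\qquad a=14K\gamma,\qquad R=C_1Ka,\qquad R_0^2=6C_0aR,$$

$$m=\Big(\frac R{20\epsilon}\Big)^2=(168C_1)^2K^5.$$

**Cutoffs.** Fix a smooth, concave, nondecreasing $\varphi$ with $\varphi(t)=t$ on $[0,2]$ and $\varphi=3$ on $[4,\infty)$. Let $\rho(x)=R\varphi(\|x\|/R)\,x/\|x\|$, with $\rho(0)=0$. Then $\|\rho\|\le3R$, and $\rho$ is the identity on the ball of radius $2R$. Its Jacobian $\rho'$ is symmetric, with $0\preceq\rho'\preceq I$.

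Let $\chi(w)\in[0,1]$ be a fixed smooth function of $\|w\|/R_0$ that equals $0$ for $\|w\|\le R_0/2$ and $1$ for $\|w\|\ge R_0$. Choose $C_0$, independently of all parameters, so that

$$\operatorname{Lip}(\rho')\le C_0/R,\qquad\|\nabla\chi\|\le C_0/R_0,\qquad\|\nabla^2\chi\|\le C_0/R_0^2.$$

Put $H(x)=5C_0(\|x\|-R)_+^2$. This function is convex and $10C_0$-smooth, and its Hessian is at least $5C_0I$ where $\|x\|\ge2R$. We apply $\rho$ and $\nabla H$ to $z$ block by block.

**The chain.** Define a skew matrix $A$ on $\mathbb R^K$ by $(A\pi)_j=(\pi_{j+1}-\pi_{j-1})/5$, with $\pi_0=\pi_{K+1}=0$. Let

$$J=(I+A+\gamma\,\partial\|\cdot\|_1)^{-1}.$$

As the resolvent of a maximal monotone operator, $J$ is nonexpansive. Also $J(0)=0$.

Split a vector of $\mathbb R^K$ into its odd coordinates $p$ and its even coordinates $q$. Then $A(p,q)=(Mq,-M^\top p)$ for some matrix $M$. Consider the saddle envelope

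$$\psi(p,q)=\min_{p'}\max_{q'}\Big\{p'^\top Mq'+\gamma\|p'\|_1-\gamma\|q'\|_1+\tfrac12\|p'-p\|^2-\tfrac12\|q'-q\|^2\Big\}.$$

The inner problem has the unique saddle point $J(p,q)$, which is continuous in $(p,q)$. By the envelope theorem, $\psi$ has gradient operator $I-J$. Thus $h=\frac12\|p\|^2-\frac12\|q\|^2-\psi$ has gradient operator $J$.

**The instance.** Let $U=(u_1,\dots,u_K)\in\mathbb R^{2m\times K}$. Its odd columns form a uniformly random orthonormal frame in the $x$-block, and its even columns form an independent such frame in the $y$-block. Let $u_0$ be an independent uniform unit vector in the $w$-block. Define

$$f=\tfrac{1+\mu}2(\|x\|^2-\|y\|^2)+H(x)-H(y)-h(U^\top\rho(z))-a\chi(w)\langle u_1,\rho(z)\rangle-\tfrac12\|w-8\epsilon u_0\|^2.$$

With $G=UJ(U^\top\rho(z))+a\chi(w)u_1$, the gradient operator is

$$F_z=(1+\mu)z+\nabla H(z)-\rho'(z)G,\qquad F_w=w-8\epsilon u_0+a\langle u_1,\rho(z)\rangle\nabla\chi(w).$$

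**Lemma D.1.** *The function $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave and $L_0$-smooth for a universal constant $L_0$. Its stationary point is $(0,0,8\epsilon u_0)$.*

*Proof.* Fix $w$. The map $G$ is 1-Lipschitz in $z$, and $\|G\|\le3\sqrt2R+a\le5R$. For two points $z,\tilde z$, write

$$\rho'(\tilde z)G(\tilde z)-\rho'(z)G(z)=\rho'(\tilde z)\big(G(\tilde z)-G(z)\big)+\big(\rho'(\tilde z)-\rho'(z)\big)G(z).$$

The first term has norm at most $\|\tilde z-z\|$.

Let $t_x$ be the fraction of the segment $[x,\tilde x]$ that lies outside the ball of radius $2R$. The $x$-block of the second term has norm at most $5C_0t_x\|\tilde x-x\|$. On the other hand,

$$\langle\nabla H(\tilde x)-\nabla H(x),\tilde x-x\rangle\ge5C_0t_x\|\tilde x-x\|^2.$$

The same estimates hold in the $y$-block. Hence $F_z$ is $\mu$-strongly monotone and $(3+15C_0)$-Lipschitz in $z$.

For fixed $x$, the function $f$ is a function of $y$ plus a function of $w$. Since $3aRC_0/R_0^2=1/2$, the Hessian of the latter lies between $-\frac32I$ and $-\frac12I$. This proves strong convexity-concavity.

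Both $F_z$ as a function of $w$ and $F_w$ as a function of $z$ are Lipschitz with constant $aC_0/R_0\le C_0$. This proves smoothness. Finally, $\chi$ and $\nabla\chi$ vanish at $8\epsilon u_0$, because $8\epsilon\le R_0/2$. ∎

### D.2 A Small Gradient Requires the End of the Chain

**Lemma D.2.** *Suppose $\|w\|\ge R_0$, $\|F_z\|\le R/2$ and $\|U^\top F_z\|\le4\epsilon\sqrt K$. Then $\pi=J(U^\top\rho(z))$ satisfies $|\pi_K|\ge a/2$.*

*Proof.* Here $\chi(w)=1$. We first show that the cutoffs in $z$ are inactive.

Since $\|\pi\|\le\|z\|$, we have $\langle F_z,z\rangle\ge\langle\nabla H(z),z\rangle-a\|z\|$. If $t=\max\{\|x\|,\|y\|\}\ge2R$, this gives $5t^2\le(R/2+a)\sqrt2\,t$, which is impossible. Hence $\rho(z)=z$ and $\rho'(z)=I$.

Next, $\nabla H(z)=\Theta z$, where $\Theta$ is a nonnegative scalar on each block. In particular, $\Theta$ commutes with $UU^\top$. Projecting $F_z$ orthogonally to the columns of $U$ gives $\|(I-UU^\top)z\|\le R/2$.

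Put $\zeta=U^\top z$. Pairing $U^\top F_z$ with $\zeta$ and using $\|J(\zeta)\|\le\|\zeta\|$ gives $\mu\|\zeta\|\le4\epsilon\sqrt K+a\le2a$. So $\|\zeta\|\le10Ka\le R/2$. It follows that $\|z\|\le R$ and $\nabla H(z)=0$.

By the definition of $J$, we have $\zeta=\pi+A\pi+\gamma g$ with $\|g\|_\infty\le1$. Therefore

$$U^\top F_z=\mu\pi+(1+\mu)A\pi+(1+\mu)\gamma g-ae_1. \tag{3}$$

Define $v_0=0$, $v_1=1$ and $v_{j+1}=v_{j-1}+\frac{5\mu}{1+\mu}v_j$. Induction gives $0\le v_j\le(1+1/K)^{j-1}<3$ for $1\le j\le K+1$. For $v=(v_1,\dots,v_K)$, the recursion yields

$$\langle v,\mu\pi+(1+\mu)A\pi\rangle=\tfrac{1+\mu}5\,v_{K+1}\pi_K.$$

Pairing (3) with $v$ gives $a\le|\pi_K|+6K\gamma+12K\epsilon\le|\pi_K|+a/2$. ∎

### D.3 Progress Along the Chain Is Slow

We use two standard facts. The first is the entropy inequality

$$\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X. \tag{4}$$

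The second concerns a uniform unit vector $u$ in $\mathbb R^k$ and a fixed vector $b\ne0$. The bound $\mathbb Ee^{\langle u,b\rangle}\le e^{\|b\|^2/(2k)}$, integrated over a Gaussian multiple of $b$, gives

$$\mathbb E\exp\Big(\frac{k\langle u,b\rangle^2}{4\|b\|^2}\Big)\le\sqrt2. \tag{5}$$

Put $\delta^2=18R^2/m=7200\epsilon^2$, so that $\gamma^2=8K\delta^2$. Fix an algorithm that makes

$$n\le\frac{K\nu^2}{44\delta^2} \tag{6}$$

calls, and regard its output as query $n+1$. Let $\mathbb P$ be the joint law of the instance, the algorithm's randomness and the answers. For the query $(z_t,w_t)$, write $\zeta_t=U^\top\rho(z_t)$ and $\pi_t=J(\zeta_t)$.

**Lemma D.3.** *Under (6), $\mathbb E\,\pi_{n+1,K}^2\le166R^22^{-K}$.*

*Proof.* **Step 1: a truncated oracle.** For $2\le j\le K$, let $J^{<j}$ be the analogous resolvent on the first $j-1$ coordinates, padded with zeros. Let $\mathbb Q_j$ be the law obtained when the oracle uses $J^{<j}$ in place of $J$.

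If $\pi=J(\zeta)$, then the first $j-1$ coordinates of $\pi$ are those of $J^{<j}(\zeta-\pi_je_{j-1}/5)$. Nonexpansiveness gives

$$\|J(\zeta)-J^{<j}(\zeta)\|^2\le2\sum_{i\ge j}\pi_i^2.$$

Restrict $\mathbb P$ and $\mathbb Q_j$ to the instance, the algorithm's randomness and the first $t-1$ answers. Since $\|\rho'\|\le1$, the chain rule for Gaussian observations bounds their divergence by

$$\mathrm{KL}_{t,j}\le\nu^{-2}\sum_{t'<t}\sum_{i\ge j}\mathbb E\,\pi_{t',i}^2. \tag{7}$$

**Step 2: correlation costs information.** The truncated oracle does not involve $u_j,\dots,u_K$. Under $\mathbb Q_j$, condition on $u_0,\dots,u_{j-1}$ and on the query $z_t$. Then $u_j$ is uniform on the unit sphere of a subspace of dimension at least $m/2$.

Each block of $\rho(z_t)$ has norm at most $3R$, so (5) gives $\mathbb E_{\mathbb Q_j}e^{\zeta_{t,j}^2/(4\delta^2)}\le\sqrt2$. Let $\bar\zeta_{t,j}=(|\zeta_{t,j}|-\gamma)_+$. Since $\bar\zeta_{t,j}^2\le(\zeta_{t,j}^2-\gamma^2)_+$, we have

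$$\mathbb E_{\mathbb Q_j}e^{\bar\zeta_{t,j}^2/(4\delta^2)}\le1+\sqrt2\,e^{-2K}\le1+4^{-K}.$$

Inequality (4) then yields

$$\mathbb E\,\bar\zeta_{t,j}^2\le4\delta^2\big(\mathrm{KL}_{t,j}+4^{-K}\big)\qquad(j\ge2). \tag{8}$$

For $j=1$ we use $\bar\zeta_{t,1}\le3R$.

**Step 3: a weighted potential.** Let $\|\pi\|_\star^2=\sum_j4^j\pi_j^2$. The coordinate $\pi_j$ is the soft threshold of $\zeta_j-(A\pi)_j$ at level $\gamma$. Hence

$$|\pi_j|\le\bar\zeta_j+(|\pi_{j-1}|+|\pi_{j+1}|)/5.$$

The two shifts have norms at most $2$ and $1/2$ for $\|\cdot\|_\star$. This gives $\|\pi\|_\star\le2\|\bar\zeta\|_\star$.

Put $b_t=\mathbb E\|\pi_t\|_\star^2$. Combine (7) and (8), and use $\sum_{j\le i}4^j\le\frac43\,4^i$ and $\delta\le R$. We obtain

$$b_t\le144R^2+\frac{64}3\delta^2+\frac{64\delta^2}{3\nu^2}\sum_{t'<t}b_{t'}\le166R^2+\frac{22\delta^2}{\nu^2}\sum_{t'<t}b_{t'}.$$

By induction and (6),

$$b_{n+1}\le166R^2e^{22n\delta^2/\nu^2}\le166R^2e^{K/2}\le166R^22^K.$$

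Dividing by $4^K$ completes the proof. ∎

### D.4 The Chain Cannot Be Left Switched Off

**Lemma D.4.** *Under (6), the output satisfies both $\|w\|\le R_0$ and $|\langle u_0,F_w\rangle|\le4\epsilon$ with probability at most $1/4$.*

*Proof.* Remove the term $8\epsilon u_0$ from the oracle. The divergence from $\mathbb P$ to the resulting law is $32n\epsilon^2/\nu^2\le K$, and under that law the output is independent of $u_0$. Let $\bar w=w/\|w\|$, taking any fixed unit vector if $w=0$. Inequalities (4) and (5) give $\mathbb E\langle u_0,\bar w\rangle^2\le8K/m$.

The vector $\nabla\chi(w)$ is parallel to $w$ and has norm at most $C_0\|w\|/R_0^2$. Hence $F_w=\beta w-8\epsilon u_0$ for some $\beta\in[\frac12,\frac32]$.

On the stated event, it follows that $\langle u_0,w\rangle\ge2\epsilon$, and so $\langle u_0,\bar w\rangle^2\ge4\epsilon^2/R_0^2$. By Markov's inequality, the event has probability at most

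$$\frac{2KR_0^2}{m\epsilon^2}=\frac{4800C_0}{C_1}=\frac14.\qquad∎$$

### D.5 The Proof of Theorem 6.1 and Its Corollaries

Suppose an algorithm satisfies (6) and attains (1) for every choice of $U$ and $u_0$. Applying (1) to each instance and then averaging over instances gives

$$\mathbb E\|F_z\|^2\le2m\epsilon^2,\qquad\mathbb E\|U^\top F_z\|^2\le K\epsilon^2,\qquad\mathbb E\langle u_0,F_w\rangle^2\le\epsilon^2.$$

Recall that $R/2=10\epsilon\sqrt m$. By Markov's inequality, with probability at least $1-\frac1{50}-\frac2{16}>\frac12$ we have

$$\|F_z\|\le R/2,\qquad\|U^\top F_z\|\le4\epsilon\sqrt K,\qquad|\langle u_0,F_w\rangle|\le4\epsilon.$$

On this event, Lemma D.2 shows that either the event of Lemma D.4 occurs or $|\pi_{n+1,K}|\ge a/2$. The first alternative has probability at most $1/4$. By Lemma D.3, the second has probability at most $664C_1^2K^22^{-K}$, which is at most $1/4$ once $K$ exceeds a universal constant $K_0$. This is a contradiction. For such $K$, more than $K\nu^2/(316800\epsilon^2)$ calls are therefore necessary.

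It remains to match the given parameters. Replace $F(\cdot)$ by $F(L\,\cdot/L_0)$, which is the gradient operator of a rescaling of $f$. The new function is $L$-smooth and has strong convexity-concavity modulus $L/(5KL_0)$. Its solution is at distance $8L_0\epsilon/L$ from the origin. The values of the operator and of the noise are unchanged. Take

$$K=\Big\lfloor\min\Big\{\frac\kappa{5L_0},\ \Big(\frac d{4(168C_1)^2}\Big)^{1/5}\Big\}\Big\rfloor.$$

Fill the unused coordinates with the known quadratics $\pm Lt^2/2$, whose noisy gradients an algorithm can simulate itself. For a sufficiently large universal $C$, we have $K>K_0$ and Assumption 2.1 holds. This proves Theorem 6.1.

The lower bound in Corollary 6.1 is Theorem 6.1. The upper bound is Theorem 5.1 with $\sigma^2=d\nu^2$ and $S=\lceil\log_2(1+\log_2\kappa)\rceil$. Corollary 6.2 follows by taking $\kappa\ge\max\{C,d^{1/5}\}$, since every hard function is convex-concave. ∎
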